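# A Short Convergence Proof for Randomized Block Coordinate Descent Under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias Maia and Gutman showed that the Randomized Block Coordinate Descent method reduces the expected suboptimality gap of a convex, block Hölder smooth function at the rate $O(k^{-\gamma})$, where $\gamma$ is the Hölder exponent. We derive this theorem from one averaging identity and a two-line induction. The proof needs no dual norm, co-coercivity inequality or nonlinear recurrence lemma. It assumes less than the original, and its bound is strictly smaller when $\gamma<1$. We also prove the companion rates for non-convex and strongly convex functions.

## 1 Introduction

This article concerns the Randomized Block Coordinate Descent (RBCD) method for the problem

$$f^*:=\min_{x\in\mathbb R^d}f(x),$$

where $f$ is continuously differentiable and attains its minimum. Let $\mathbb R^d$ be the orthogonal sum of nonzero subspaces $V_1,\dots,V_m$, the *blocks*. Let $P_i$ be the orthogonal projection onto $V_i$, and write $\nabla_if:=P_i\nabla f$. We call $f$ *block Hölder smooth*, with exponent $\gamma\in(0,1]$ and constants $L_i>0$, if

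$$\|\nabla_if(x+h)-\nabla_if(x)\|\le L_i\|h\|^\gamma\qquad\text{for all }x\in\mathbb R^d,\ h\in V_i,\ 1\le i\le m.\tag{1}$$

Each iteration of RBCD draws one block and takes a gradient step inside it. Nesterov [4] and Richtárik and Takáč [8] analyzed the case $\gamma=1$, and Gutman and Ho-Nguyen [3] treated the cyclic method for general $\gamma$. Farias Maia and Gutman [2] then obtained rates for the randomized method, which also appear in [1, Chapter 4]. They assume (1) with the full gradient on the left, as well as global Hölder continuity of $\nabla f$. We use only (1).

Our main subject is their convex theorem [2, Theorem 4.3]. The only earlier proof known to us is theirs, which follows the plan of [4]. Beyond the block descent inequality, it has four ingredients:

1. a duality lemma for weighted norms, which bounds the gap by a gradient norm;
2. a moment inequality, which yields a nonlinear recurrence for the expected gap;
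3. a lemma of Polyak, which solves that recurrence;
4. a Hölder co-coercivity inequality, which gives global smoothness in a weighted norm and, after an integration, bounds the initial gap.

We dispense with all four. Every vector $u$ is the average, under the sampling probabilities $p_i$, of the single-block vectors $P_iu/p_i$. Averaging the block upper models at these vectors gives one expression that bounds both the expected value after an RBCD step and, for convex $f$, the value $f(x+u)$. The second bound is the base case of an induction, and the first is its inductive step.

The pieces of this argument have precedents. Testing an upper model along the segment to a minimizer is a device of Nesterov [5], used for uniformly sampled blocks with $\gamma=1$ in [8, Lemmas 2 and 3]. Writing a displacement as a convex combination of block displacements appears in [9, Section 5.1]. Rescaling by $1/p_i$ is standard for nonuniform sampling; see, e.g., [7]. The recurrence we reach is that of the conditional gradient method, for which Peña [6, Section 3.1] obtains a bound of the same form as ours, with $k-1$ in place of $k$. Our contribution is the observation that a single identity reduces the whole Hölder theorem, constants included, to this recurrence.

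Two exponents in the March 2024 version of [2] need correction. One is the weight in the norm defining the radius in its Theorem 4.3. The other is the power of $m$ in the second bound of its Theorem 3.2. We prove the corrected statements, and show in Appendix A.1 that the printed ones can fail.

The rest of the article has four sections.

- *Section 2* fixes the notation and the method, and proves the two lemmata we need (Lemmata 2.1 and 2.2).
- *Section 3* records the $O(k^{-\gamma/(1+\gamma)})$ rate for the expected gradient norm of a general objective (Theorem 3.1).
- *Section 4* proves the main result, the $O(k^{-\gamma})$ rate for convex objectives (Theorem 4.1). It depends only on Section 2.
- *Section 5* obtains the linear rate for strongly convex objectives from the same identity, and notes that strong convexity and (1) force $\gamma=1$ (Theorem 5.1). For $\gamma<1$, it recovers the $O(k^{-2\gamma/(1-\gamma)})$ rate under a local form of (1) (Proposition 5.2).

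## 2 Notation and Upper Models for RBCD

Put $q:=1+\gamma$ and $\nu:=q/\gamma$, so that $1/q+1/\nu=1$ and $\nu-1=1/\gamma$. Fix $\alpha\in[0,1]$. As in [2], let

$$S_\alpha:=\sum_{i=1}^mL_i^\alpha,\qquad p_i:=\frac{L_i^\alpha}{S_\alpha},\qquad\|u\|_{a,s}:=\Big(\sum_{i=1}^mL_i^a\|P_iu\|^s\Big)^{1/s}.$$

> **Algorithm 1 (RBCD, [2]).** Start from $x^0\in\mathbb R^d$. For $k=0,1,2,\dots$, draw $i_k$ from $(p_1,\dots,p_m)$ independently of the past, and set
> $$x^{k+1}:=x^k+h_{i_k}(x^k),\qquad h_i(x):=-\frac{\|\nabla_if(x)\|^{\nu-2}}{L_i^{\nu-1}}\,\nabla_if(x).$$

We write $A_k:=\mathbb E[f(x^k)]-f^*$ and $X:=\{x:f(x)\le f(x^0)\}$. The first lemma is known [3, Lemma 1], and we include its proof.

**Lemma 2.1 (Block Upper Model).** *Assume (1). For $x\in\mathbb R^d$ and $h\in V_i$,*

$$f(x+h)\le M_i(x,h):=f(x)+\langle\nabla f(x),h\rangle+\frac{L_i}{q}\|h\|^q.$$

*The step $h_i(x)$ minimizes $M_i(x,\cdot)$ over $V_i$. In particular, all iterates lie in $X$.*

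*Proof.* By (1),

$$f(x+h)-f(x)-\langle\nabla f(x),h\rangle=\int_0^1\langle\nabla_if(x+sh)-\nabla_if(x),h\rangle\,ds\le\frac{L_i}{q}\|h\|^q.$$

The function $M_i(x,\cdot)$ is convex on $V_i$. Its gradient there is $\nabla_if(x)+L_i\|h\|^{\gamma-1}h$, with the last term read as $0$ at $h=0$, and this vanishes at $h_i(x)$. Hence $h_i(x)$ is a minimizer, and $f(x+h_i(x))\le M_i(x,0)=f(x)$. ∎

The second lemma merges the block models into one. Define

$$H(u):=\sum_{i=1}^mp_iL_i\Big\|\frac{P_iu}{p_i}\Big\|^q=S_\alpha^\gamma\,\|u\|_{1-\alpha\gamma,q}^q,\qquad M(x,u):=f(x)+\langle\nabla f(x),u\rangle+\frac{H(u)}q.$$

**Lemma 2.2 (Averaged Upper Model).** *Assume (1), and let $x,u\in\mathbb R^d$.*

1. *The result $x^+$ of one RBCD step from $x$ satisfies $\mathbb E[f(x^+)]\le M(x,u)$.*
2. *If $f$ is convex, then also $f(x+u)\le M(x,u)$.*

*Proof.* Let $u_i:=P_iu/p_i\in V_i$. Then $\sum_ip_iu_i=u$, so

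$$\sum_ip_iM_i(x,u_i)=M(x,u).$$

By Lemma 2.1, both $f(x+h_i(x))$ and $f(x+u_i)$ are at most $M_i(x,u_i)$. The $p$-average of the former is $\mathbb E[f(x^+)]$. For convex $f$, the $p$-average of the latter is at least $f(x+u)$. ∎

## 3 Convergence Analysis: General Objectives

Without convexity, the telescoping argument of [2] is already short. We give it for completeness and claim no novelty for it. To change norms we use, for $1\le s\le s'$,

$$\|u\|_{a,s}\le m^{\frac1s-\frac1{s'}}\Big(\max_iL_i^{\frac as-\frac b{s'}}\Big)\|u\|_{b,s'}.\tag{2}$$

This follows from the power mean inequality for the $m$ numbers $L_i^{a/s}\|P_iu\|$.

**Theorem 3.1 (RBCD Rate: General Objectives).** *Assume (1). For every $k\ge0$,*

$$\min_{0\le j\le k}\mathbb E\big[\|\nabla f(x^j)\|_{1+\alpha-\nu,\nu}\big]\le\Big(\frac{\nu S_\alpha\,(f(x^0)-f^*)}{k+1}\Big)^{1/\nu}.$$

*For any $\beta\in\mathbb R$, the same bound holds in the norm $\|\cdot\|_{\beta,2}$ with the extra factor $m^{\frac{\nu-2}{2\nu}}\max_iL_i^{\frac\beta2-\frac{1+\alpha-\nu}\nu}$.*

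*Proof.* Substitution gives $M_i(x,h_i(x))=f(x)-L_i^{1-\nu}\|\nabla_if(x)\|^\nu/\nu$. Averaging over $i$ and using Lemma 2.1, we get

$$\mathbb E\big[\|\nabla f(x^j)\|_{1+\alpha-\nu,\nu}^\nu\big]\le\nu S_\alpha(A_j-A_{j+1}).$$

The differences $A_j-A_{j+1}$ for $0\le j\le k$ sum to at most $A_0$, so one of them is at most $A_0/(k+1)$. Jensen's inequality gives the first claim, and (2) gives the second. ∎

## 4 Convergence Analysis: Convex Objectives

We now prove the main theorem, and then compare its constants with those of [2] and [4].

**Theorem 4.1 (RBCD Rate: Convex Objectives).** *Let $f$ be convex and satisfy (1), and let $x^*$ be a minimizer. Suppose that $R:=\sup_{x\in X}\|x-x^*\|_{1-\alpha\gamma,q}$ is finite, as it is when $f$ is coercive. Then, for every $k\ge0$,*

$$\mathbb E[f(x^k)]-f^*\le S_\alpha^\gamma R^q\Big(\frac q{k+q^\nu}\Big)^\gamma=O(k^{-\gamma}).$$

*Proof.* Let $D:=S_\alpha^\gamma R^q$ and $t_k:=q/(k+q^\nu)\in(0,1)$. The iterates lie in $X$, so $H(x^k-x^*)\le D$. We show by induction that $A_k\le Dt_k^\gamma$.

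For the base case, apply part 2 of Lemma 2.2 with $x=x^*$ and $u=x^0-x^*$. Since $\nabla f(x^*)=0$, it gives $A_0\le D/q=Dt_0^\gamma$.

For the inductive step, condition on $x^k$ and apply part 1 with $x=x^k$ and $u=t_k(x^*-x^k)$. Convexity gives $\langle\nabla f(x^k),u\rangle\le-t_k(f(x^k)-f^*)$, and $H(u)\le Dt_k^q$. Taking expectations,

$$\begin{aligned}A_{k+1}&\le(1-t_k)A_k+\frac{Dt_k^q}q\le Dt_k^\gamma\Big(1-\frac{\gamma t_k}q\Big)\\&\le Dt_k^\gamma\Big(1+\frac{t_k}q\Big)^{-\gamma}=Dt_{k+1}^\gamma.\end{aligned}$$

The second inequality is the induction hypothesis, and the third is Bernoulli's inequality. ∎

The bound of [2, Theorem 4.3] is

$$\frac{(\nu S_\alpha\bar R^\nu)^{\frac1{\nu-1}}(\nu-1)}{\big[2\nu^{\nu-1}+(\nu-1)^\nu k\big]^{\frac1{\nu-1}}}=S_\alpha^\gamma\bar R^q\Big(\frac q{k+2\gamma q^{\nu-1}}\Big)^\gamma,\tag{3}$$

where $\bar R\ge R$ is the maximum of our radius over all minimizers $x^*$ (see Appendix A.1 for the weight in the norm). To check the equality, divide the numerator and denominator by $(\nu-1)^{\nu\gamma}$ and use $\nu/(\nu-1)=q$.

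Since $q^\nu=(1+\gamma)q^{\nu-1}\ge2\gamma q^{\nu-1}$, Theorem 4.1 implies the bound (3) for every $k\ge0$. The improvement is strict when $\gamma<1$ and $\bar R>0$. At $\gamma=1$ we obtain Nesterov's bound $2S_\alpha R^2/(k+4)$ from [4].

The particular form of the probabilities served only to express $H$ as a power of a norm from [2]. The same proof therefore gives $A_k\le t_k^\gamma\sup_{x\in X}H(x-x^*)$ for any positive probabilities $p_1,\dots,p_m$.

## 5 Convergence Analysis: Strongly Convex Objectives

In this section $f$ is $\sigma$-strongly convex in the sense of [2], meaning that $\sigma>0$ and

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\sigma2\|y-x\|_{1-\alpha,2}^2\qquad\text{for all }x,y\in\mathbb R^d.\tag{4}$$

Let $x^*$ be the minimizer. We again use the test vector $u=t(x^*-x^k)$, now with a constant $t$.

**Theorem 5.1 (RBCD Rate: Strongly Convex Objectives).** *Assume (1) and (4). Then $\gamma=1$, $\sigma\le S_\alpha$, and for every $k\ge0$,*

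$$\mathbb E[f(x^k)]-f^*\le\Big(1-\frac\sigma{S_\alpha}\Big)^kA_0\le\Big(1-\frac\sigma{S_\alpha}\Big)^k\frac{S_\alpha}2\|x^0-x^*\|_{1-\alpha,2}^2.$$

*Proof.* Lemma 2.1 and (4) give $\frac\sigma2L_i^{1-\alpha}\|h\|^2\le\frac{L_i}q\|h\|^q$ for all $h\in V_i$. Letting $\|h\|\to\infty$ forces $q=2$, and then $\sigma\le L_i^\alpha\le S_\alpha$.

Part 1 of Lemma 2.2 with $u=t(x^*-x^k)$ and $t\ge0$, combined with (4), yields

$$\mathbb E[f(x^{k+1})\mid x^k]-f^*\le(1-t)(f(x^k)-f^*)+\frac t2(tS_\alpha-\sigma)\|x^k-x^*\|_{1-\alpha,2}^2.$$

The choice $t=\sigma/S_\alpha$ removes the last term and proves the first inequality. The second is part 2 of Lemma 2.2 with $x=x^*$ and $u=x^0-x^*$. ∎

This proves the linear rate of [2, Theorem 5.1]. It also shows that no function meets the hypotheses of the $\gamma<1$ part of that theorem. The rate asserted there becomes meaningful if (1) is imposed only on $X$. Every strongly convex quadratic satisfies this weaker condition for suitable $L_i$, because $X$ is then bounded.

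**Proposition 5.2 (Sublinear Rate Under Local Smoothness).** *Let $\gamma<1$. Assume (4), and assume (1) whenever $x,x+h\in X$. Put*

$$r:=\frac{2\gamma}{1-\gamma},\qquad\mu:=\sigma S_\alpha^{-2/\nu}\Big(m\max_iL_i^{1+\alpha}\Big)^{\frac2\nu-1}.$$

*Then, for every $k\ge0$,*

$$\mathbb E[f(x^k)]-f^*\le A_0\Big(1+\frac{\mu(2\mu A_0)^{1/r}}{1+r}\,k\Big)^{-r}=O\big(k^{-\frac{2\gamma}{1-\gamma}}\big).$$

The proof is in Appendix A.2. If $\gamma\to1$ with the other parameters fixed, then $r\to\infty$ and $\mu\to\sigma/S_\alpha$. The bound therefore tends to $A_0e^{-\sigma k/S_\alpha}$, the limiting rate found in the proof of [2, Corollary 5.2].

## References

Numbered statements and sections refer to the arXiv versions where these are listed.

[1] L. Farias Maia. *Block Decomposable Methods for Large-Scale Optimization Problems.* PhD dissertation, Texas A&M University, 2025. arXiv:2601.09010.

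[2] L. Farias Maia and D. H. Gutman. The randomized block coordinate descent method in the Hölder smooth setting. arXiv:2403.08080, March 2024.

[3] D. H. Gutman and N. Ho-Nguyen. Cyclic coordinate descent in the Hölder smooth setting. *Operations Research Letters*, 2022.

[4] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

[5] Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

[6] J. Peña. Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727, 2021.

[7] Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling I: Algorithms and complexity. arXiv:1412.8060, 2014.

[8] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144:1–38, 2014. arXiv:1107.2848.

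[9] P. Richtárik and M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, 156:433–484, 2016. arXiv:1212.0873.

## A Technical Appendix

The proofs of Theorems 3.1, 4.1 and 5.1 do not use this appendix.

### A.1 The Two Corrected Exponents

Let $\gamma<1$, and consider $f(x)=\frac L{2q}\sum_{i=1}^m|x_i|^q$ on $\mathbb R^m$, with coordinate blocks and $\alpha=0$. This function is convex and coercive. The map $s\mapsto\operatorname{sign}(s)|s|^\gamma$ is $\gamma$-Hölder with constant at most $2$, so $f$ satisfies both smoothness assumptions of [2], with $L_i=L$.

*The radius.* The proof of [2, Theorem 4.3] measures the radius in the dual of $\|\cdot\|_{1+\alpha-\nu,\nu}$. That dual has weight exponent $(1+\alpha-\nu)/(1-\nu)=1-\alpha\gamma$, which is the one we use. The text prints the product $(1+\alpha-\nu)(1-\nu)$ instead.

With the product, the statement is false. Take $m=1$ and $x^0=1$. Then $x^k=(1-2^{-1/\gamma})^k$ for every $L$, so $A_k$ is a positive multiple of $L$. The printed bound is a multiple of $L^{(\nu-1)^2}$, and so for each $k$ it fails as $L\to0$.

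The product equals $(\nu-1)^2(1-\alpha\gamma)$. If $\gamma=1$, or if all $L_i\ge1$, the printed radius is therefore at least ours, and the statement as printed also follows from Theorem 4.1.

*The power of $m$.* The second bound of [2, Theorem 3.2] divides by $m^{(\nu-2)/(2\nu)}$, whereas Theorem 3.1 multiplies by it. Take $L=1$, $\beta=0$, $k=0$ and $x^0=(1,\dots,1)$. The gradient norm is $\sqrt m/2$, while the printed bound is $(\nu/(2q))^{1/\nu}m^{3/\nu-1/2}$. The bound fails for $\nu>3$ and large $m$.

### A.2 Proof of Proposition 5.2

We first check that the steps stay in $X$. Let $x\in X$ and $h=h_i(x)\ne0$. Since $X$ is closed and convex and $h$ is a descent direction, the set $\{s\in[0,1]:x+sh\in X\}$ is an interval $[0,\bar s]$ with $\bar s>0$. The integration in Lemma 2.1 is valid on this segment, so

$$f(x+\bar sh)\le M_i(x,\bar sh)\le(1-\bar s)f(x)+\bar sM_i(x,h)<f(x).$$

Continuity forces $\bar s=1$. Thus $x+h_i(x)\in X$ and $f(x+h_i(x))\le\min_{V_i}M_i(x,\cdot)$. Both facts are trivial when $h_i(x)=0$. Part 1 of Lemma 2.2 uses nothing more, so it holds for all $x\in X$ and $u\in\mathbb R^d$.

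Let $\rho:=H(x^k-x^*)^{1/q}$. We have $\frac1q-\frac12=\frac12-\frac1\nu$ and $\frac{1-\alpha\gamma}q-\frac{1-\alpha}2=(1+\alpha)(\frac12-\frac1\nu)$. Hence (2) gives $\mu\rho^2\le\sigma\|x^k-x^*\|_{1-\alpha,2}^2$. For $t\ge0$, the test vector $u=t(x^*-x^k)$ and (4) now yield

$$\mathbb E[f(x^{k+1})\mid x^k]-f^*\le(1-t)(f(x^k)-f^*)+t\Big(\frac{t^\gamma\rho^q}q-\frac{\mu\rho^2}2\Big).$$

Over $\rho\ge0$, the last bracket is largest when $\rho^{1-\gamma}=t^\gamma/\mu$. Its value there is $Dt^r/(1+r)$, where now $D:=\mu^{-(1+r)}/2$. Therefore

$$A_{k+1}\le(1-t)A_k+\frac{Dt^{1+r}}{1+r}\qquad\text{for all }t\ge0,$$

which is the recurrence of Section 4 with $r$ in place of $\gamma$. Write $A_k=D\tau_k^r$ with $\tau_k\ge0$, and take $t=\tau_k$. Bernoulli's inequality gives

$$\tau_{k+1}^r\le\tau_k^r\Big(1-\frac{r\tau_k}{1+r}\Big)\le\tau_k^r\Big(1+\frac{\tau_k}{1+r}\Big)^{-r}.$$

The claim is trivial if $A_k=0$. Otherwise $\tau_0,\dots,\tau_k$ are positive, and $1/\tau_{j+1}\ge1/\tau_j+1/(1+r)$ for each $j<k$. Summing gives $A_k\le A_0\big(1+k\tau_0/(1+r)\big)^{-r}$. Since $\tau_0=\mu(2\mu A_0)^{1/r}$, this is the stated bound. ∎
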